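# Statistical Theory of the Critical Batch Size for Online Continual Learning with Random Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a stream of $K$ tasks, each supplying $n$ observations from a $p$-dimensional logistic, probit or similar regression. The coefficient vector of a task is a common parameter plus a random effect of unknown distribution. Joint training is in general inconsistent for the common parameter, and fitting the tasks separately requires $n>p$. We prove that the critical batch size is $\sqrt p$. If $n\gtrsim\sqrt p\log^5(Kn)$, an online estimator attains the minimax risk $\tau^2/K+p/(Kn)$ for every unknown sub-Gaussian covariate distribution, where $\tau^2$ is the total variance of the random effect. If $n\le p^{1/2-\epsilon}$, no estimator is uniformly consistent from polynomially many tasks, even with unlimited memory and a known Gaussian design. For the Gaussian probit model we determine the threshold up to a constant factor: it is $\sqrt{p\log K}$. We also obtain confidence intervals when the design is known. The main tool is an almost unbiased estimator of the whole coefficient vector from about $\sqrt p$ observations.

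## 1 Introduction

A continual learner meets tasks one after another and cannot keep all their data. Its aim is to retain what the tasks share. Lu et al. (2025) formalized this by placing random effects on all coefficients,
$$\theta_k=\theta_0+\eta_k,\qquad \mathbb E\eta_k=0,$$
and letting the dimension $p$ diverge. Their multi-stage Newton iteration (MSNI) targets the minimizer $\theta^*$ of the loss averaged over tasks, which is the limit of joint training.

In a nonlinear model, $\theta^*$ is not the common parameter $\theta_0$. Consider logistic regression with only an intercept, equal to $0$ or $2a>0$ with equal probability. Then $\theta_0=a$, whereas $\theta^*<a$ by concavity of the logistic function on $[0,\infty)$. This is the classical difference between subject-specific and population-averaged coefficients (Zeger, Liang and Albert, 1988). The common parameter matters in its own right. Indeed, the simulations of Lu et al. score an estimator by its squared distance to $\theta_0$, or by its average squared distance to the task parameters. The latter criterion is minimized by the mean of those parameters.

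One could fit each task and average the fits. This requires more than $p$ observations per task, and averaging does not remove the bias of the fits. We therefore ask how large the batches must be for the common parameter to be learned at the parametric rate. The answer is far smaller than the size needed to learn any one task. Our contributions are as follows.

- We construct an estimator of a task's coefficient vector with bias at most $e^{-L}$ and total variance $O(p/n)$, from $n\gtrsim\sqrt p\,L^5$ observations. The covariates may have any known, nondegenerate sub-Gaussian law, and the regression may be misspecified (Theorem 4.1).
- We obtain an online estimator of $\theta_0$ with the minimax rate when the laws of both the covariates and the random effects are unknown (Theorem 4.2). For a known design we prove studentized asymptotic normality, whether or not the tasks are heterogeneous (Theorem 4.3).
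- We prove that the exponent $1/2$ is sharp for every link considered. Below it, the minimax risk stays bounded away from zero (Theorem 5.1). For the Gaussian probit model we also find the exact logarithmic factor (Theorem 5.2).

## 2 Related Work

Much of the statistical theory of continual learning concerns linear regression (Lin et al., 2023; Zhao et al., 2024; Li, Wu and Braverman, 2025). There $\theta^*=\theta_0$ under a common design, so the present difficulty does not arise. Methods that combine local fits, such as mean-group estimation (Pesaran and Smith, 1995) and one-shot averaging (Zhang, Duchi and Wainwright, 2013), need every local parameter to be estimable.

The bias of averaged local fits is an incidental parameter problem. Hahn and Newey (2004) and Fernández-Val and Lee (2013) remove its leading term. Bonhomme, Jochmans and Weidner (2024) correct it to any fixed order. Beyhum et al. (2026) reduce it by approximate operator inversion and treat a binary model with two random coefficients. In these works the individual effect has bounded dimension. Here its dimension may be almost the square of the batch size.

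The closest high-dimensional results concern one regression. Dicker (2014) and Kong and Valiant (2018) showed that signal strength can be estimated from order $\sqrt p$ observations. The latter paper includes logistic regression with Gaussian covariates. Chen, Liu and Mukherjee (2024) estimate generalized linear coefficients by inverting a few moment equations when $n\asymp p$. For nonlinear links, these methods use Gaussian identities to reduce the problem to a few scalars. Chen et al. also treat linear images of independent coordinates, with conditions on the coefficients and an approximation error $O(p^{-3/4})$. A general design has no such reduction. Moreover, averaging over $p^A$ tasks, for arbitrary $A$, requires a bias below every power of $1/p$. Cai, Chakraborty and Kpotufe (2026) use first moments of many classification tasks to estimate a shared subspace, which depends only on the directions of the task vectors.

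We use the established scheme of polynomial approximation, unbiased estimation and moment matching (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011). We also use minimum-distance estimation (Yatracos, 1985) and spherical mixtures from signal detection (Ingster and Suslina, 2003). The main new ingredient is a polynomial inverse of the score map whose derivatives of all orders are controlled in the Schatten 4-norm, uniformly over sub-Gaussian designs.

## 3 Preliminaries

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The Schatten 4-norm of a complex matrix with $p$ rows is $\|A\|_S=\|AA^*\|_F^{1/2}$. Thus
$$\|A\|\le\|A\|_S,\qquad \|A\|_F^2\le\sqrt p\,\|A\|_S^2,\qquad \|I_p\|_S=p^{1/4}.$$
A polynomial map is written $Q(m)=\sum_lA_lm^{\otimes l}$, where the rows of the $p\times p^l$ matrix $A_l$ are symmetric tensors. Unless stated otherwise, positive constants $c,C$ depend only on $\mu,\kappa,R$ from Section 4.1, which are treated as known.

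### 3.2 Problem Setup

Batch $k$ consists of $n$ independent observations $(X_{k,i},Y_{k,i})\in\mathbb R^p\times[0,1]$ from a task law $\mathcal D_k$. Given the task laws, the batches are independent. All tasks have the same covariate law $P$. For a link $\mu$ with antiderivative $\Psi$, the task parameter is
$$\theta_k=\operatorname*{argmin}_\theta\ \mathbb E_{\mathcal D_k}\{\Psi(X^\top\theta)-YX^\top\theta\}.$$
For the logistic link this is the usual logistic loss. We call the model *well specified* if $Y\mid X\sim\mathrm{Bernoulli}\{\mu(X^\top\theta_k)\}$. The upper bounds of Section 4 do not require this.

Define
$$M_P(\theta)=\mathbb E_P\{X\mu(X^\top\theta)\},\qquad H_P(\theta)=\mathbb E_P\{\mu'(X^\top\theta)XX^\top\}.$$
The first-order condition for $\theta_k$ is
$$\mathbb E_{\mathcal D_k}(XY)=M_P(\theta_k).\tag{1}$$

In the *random-effects model*, the $\mathcal D_k$ are i.i.d. with an unknown distribution. We put $\theta_0=\mathbb E\theta_k$, $\eta_k=\theta_k-\theta_0$ and $\tau^2=\mathbb E\|\eta_k\|^2$. Joint training estimates $\theta^*=M_P^{-1}\{\mathbb EM_P(\theta_k)\}$. To estimate $\theta_0$, the inverse must instead be applied before averaging.

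## 4 Multi-stage Polynomial Inversion Algorithm

### 4.1 Assumptions

**Assumption 4.1** (Link). The function $\mu:\mathbb R\to(0,1)$ has $\mu'>0$ and extends to a bounded holomorphic function on a strip $|\operatorname{Im}z|<a$.

**Assumption 4.2** (Design). For some $\kappa\ge1$, $P$ belongs to the class $\mathcal P$ of laws with $\mathbb EXX^\top\succeq\kappa^{-2}I$ and $\|u^\top X\|_{L^q}\le\kappa\sqrt q\,\|u\|$ for all $u\in\mathbb R^p$ and $q\ge2$.

**Assumption 4.3** (Bounded signal). For all $k$, $\|\theta_k\|\le R$.

Assumption 4.1 covers the logistic, probit and complementary log-log links. Assumption 4.2 allows an intercept and discrete or dependent covariates. The constant $R$ need not be small, and no sparsity is assumed.

There is a constant $\lambda\ge1$ such that
$$\lambda^{-1}I\preceq H_P(\theta)\preceq\lambda I\qquad(P\in\mathcal P,\ \|\theta\|\le2R+1).\tag{2}$$
The upper bound holds because $\mu'$ is bounded. For the lower bound, Cauchy–Schwarz gives $\mathbb E[(u^\top X)^21\{|X^\top\theta|>A\}]\le C/A$ for unit $u$. Choose $A$ so that this is at most $\kappa^{-2}/2$, and use $\min_{|x|\le A}\mu'(x)>0$.

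We compare designs by $\operatorname{dist}(P,P')=\sup_{\|\theta\|\le R}\|M_P(\theta)-M_{P'}(\theta)\|$.

### 4.2 Estimation from One Batch

Put $Z_i=X_iY_i$. If $Q(m)=\sum_{l\le J}A_lm^{\otimes l}$ and $J\le n$, then
$$U[Q]=\sum_{l=0}^J\binom nl^{-1}\sum_{i_1<\dots<i_l}A_l(Z_{i_1}\otimes\dots\otimes Z_{i_l})\tag{3}$$
is unbiased for $Q(\mathbb EZ_1)$. By (1), we need a polynomial $Q$ close to $M_P^{-1}$ for which (3) has small variance.

We use a classical approximation theorem (Achieser, 1956, Chapter V). Under Assumption 4.1, for each integer $s\ge1$ there is a real entire function $\mu_s$ of exponential type at most $s$ such that
$$\sup_{x\in\mathbb R}|\mu(x)-\mu_s(x)|\le Ce^{-as}.\tag{4}$$
For a working design $P'\in\mathcal P$ and an accuracy level $L\ge1$, set $f=\mu_{\lceil A_1L\rceil}$ and
$$M_L(x)=\sum_{0\le j\le A_2L^2}\frac{f^{(j)}(0)}{j!}\,\mathbb E_{P'}\{X(X^\top x)^j\}.$$
The constants $A_1,A_2$, and $A_3,L_*,T_*$ below, are fixed in Appendix A.

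**Algorithm 1: Multi-stage Polynomial Inversion**

*Input:* $P'\in\mathcal P$ and $L\ge1$. *Output:* a polynomial map $Q_L=Q_{L,P'}$.

1. If $L<L_*$, start from $x_0=0$, iterate $x_{j+1}=x_j-\lambda^{-1}\{M_{L_*}(x_j)-m\}$, and return $Q_L(m)=x_{T_*}$.
2. Otherwise, compute $W=Q_{\log L}$ and put $\Xi_m(\Delta)=\Delta-\lambda^{-1}\{M_L(W(m)+\Delta)-m\}$.
3. For $1\le j\le A_3L$, let $\Delta_j(m)$ be the coefficient of $z^{j-1}$ in $\Xi_m\big(\sum_{1\le i<j}z^i\Delta_i(m)\big)$.
4. Return $Q_L=W+\sum_j\Delta_j$.

**Theorem 4.1.** Under Assumptions 4.1–4.3, there are constants $L_0,C_0,c$ with the following property. Let $L\ge L_0$ and $n\ge C_0\sqrt p\,L^5$, and let $P'\in\mathcal P$ satisfy $\operatorname{dist}(P',P)\le cL^{-1/2}$. On a batch with task parameter $\theta$, the statistic $U=U[Q_{L,P'}]$ satisfies
$$\|\mathbb EU-\theta\|\le C\operatorname{dist}(P',P)+e^{-L},\qquad \mathbb E\|U-\mathbb EU\|^2\le\frac{Cp}{n}.$$
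For every unit vector $v$, it also satisfies
$$\|v^\top(U-\mathbb EU)\|_{L^4}^2\le C\Big(\frac1n+\frac p{n^2}\Big).$$

**Remark 4.1.** The average of the $Z_i$ has covariance of order $I/n$. Its trace $p/n$ is large when $n\ll p$, but its Frobenius norm $\sqrt p/n$ is small. The proof shows that the Frobenius norm governs how noise passes through $M_P^{-1}$.

### 4.3 Estimation from the Stream

When $P$ is unknown, the empirical law of the covariates cannot serve as $P'$, because it is generally not sub-Gaussian with a dimension-free constant. We project it onto $\mathcal P$.

**Algorithm 2: Online Estimation of the Common Parameter**

For $k=1,2,\dots$:

1. Retain the covariates of the first $\lfloor n/2\rfloor$ observations of batch $k$.
2. If $k$ is a power of two, including $k=1$, let $P_N$ be the empirical law of the $N$ retained covariates. Choose $\hat P\in\mathcal P$ minimizing $\operatorname{dist}(\cdot,P_N)$ to within $1/N$, and set $L=\log(N/p)$.
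3. If $L<L_0$, put $U_k=0$. Otherwise compute $U_k=U[Q_{L,\hat P}]$ from the rest of the batch.
4. Update $\hat\theta_k=k^{-1}\sum_{j\le k}U_j$, and discard the batch apart from the retained covariates.

If $P$ is known, take $\hat P=P$ with the same levels $L$. No observations then need to be retained.

**Theorem 4.2.** Suppose Assumptions 4.1–4.3 hold, $n\ge2$, and $n\ge2C_0\sqrt p\log^5(Kn)$.

(i) For every fixed sequence of tasks,
$$\mathbb E\Big\|\hat\theta_K-\frac1K\sum_{k=1}^K\theta_k\Big\|^2\le\frac{Cp}{Kn}.$$

(ii) In the random-effects model,
$$\mathbb E\|\hat\theta_K-\theta_0\|^2\le C\Big(\frac{\tau^2}K+\frac p{Kn}\Big).$$

(iii) Let $Kn\ge p$ and $0\le\tau\le R$, and fix any known $P\in\mathcal P$. Over well-specified models with $\mathbb E\|\eta_k\|^2\le\tau^2$, every estimator has maximal risk at least $c\{\tau^2/K+p/(Kn)\}$.

**Remark 4.2.** Part (i) allows any task order and tasks that last for many batches. Part (ii) covers heterogeneous and homogeneous streams with one estimator. The term $\tau^2/K$ would remain even if every $\theta_k$ were observed exactly.

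We next turn to inference.

**Theorem 4.3.** Consider the random-effects model under Assumptions 4.1–4.3. Let $K\to\infty$, $L=\log(Kn)$, $n\ge C_0\sqrt p\,L^5$ and $p^2/(Kn^2)\to0$. Take $P'=P$, or any deterministic $P'\in\mathcal P$ with $\operatorname{dist}(P',P)=o\{(Kn)^{-1/2}\}$. Compute $U_k=U[Q_{L,P'}]$ from batch $k$.

Let $v$ be a unit vector. Suppose that, for fixed $c',C'>0$,
$$\operatorname{Cov}_{\mathcal D_k}(XY)\succeq c'I\ \text{ a.s.},\qquad \|v^\top\eta_k\|_{L^4}\le C'\|v^\top\eta_k\|_{L^2}.$$
If $\bar U$ is the average of the $U_k$ and $\hat\sigma^2$ is the sample variance of the $v^\top U_k$, then
$$\frac{\sqrt K\,v^\top(\bar U-\theta_0)}{\hat\sigma}\xrightarrow{d}\mathbf N(0,1).$$
If $\operatorname{Var}(v^\top\theta_k)$ is bounded away from zero, then also $\hat\sigma^2/\operatorname{Var}(v^\top\theta_k)\to1$ in probability.

**Remark 4.3.** The covariance condition holds in well-specified models, by the argument for (2). The case $\eta_k=0$ is allowed. Under the last condition of the theorem, the confidence interval is asymptotically as short as the usual one computed from $\theta_1,\dots,\theta_K$ themselves.

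For general designs, (3) involves tensors of growing order. For the standard Gaussian design it can be replaced by a fast statistic.

**Proposition 4.4.** Let $P=\mathbf N(0,I_p)$, $L\ge L_0$, $p\ge L^{10}$ and $n\ge C_0\sqrt p\,L^5$. There is a statistic with bias at most $e^{-L}$ and total variance at most $Cp/n$ that is computable in $O(np)$ arithmetic operations, given $O(L^4)$ coefficients that do not depend on the data.

## 5 The Critical Batch Size

In this section the model is well specified, and $X=(1,V^\top)^\top$ with $V\sim\mathbf N(0,I_{p-1})$. This design belongs to $\mathcal P$ for every $\kappa\ge1$. Define
$$\mathcal R(K,n,p)=\inf_{\hat\theta}\sup_\Pi\mathbb E\|\hat\theta-\theta_0\|^2,$$
where $\Pi$ ranges over all laws of $\theta_k$ on $\{\|\theta\|\le R\}$. The estimator knows the design and may use all the data.

**Theorem 5.1.** For every link satisfying Assumption 4.1, every $A>0$ and every $\epsilon\in(0,1/2)$, there is $c_{A,\epsilon}>0$ such that, for all sufficiently large $p$,
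$$\mathcal R(K,n,p)\ge c_{A,\epsilon}\qquad\text{whenever }K\le p^A\text{ and }n\le p^{1/2-\epsilon}.$$

**Remark 5.1.** Let $n\asymp p^\beta$ and $K\asymp p^A$, with $A,\beta>0$ and $A+\beta>1$. Theorems 4.2 and 5.1 give
$$\mathcal R(K,n,p)\asymp\begin{cases}1,&\beta<1/2,\\[2pt] K^{-1}+p/(Kn),&\beta>1/2.\end{cases}$$
The same formula holds for the minimax risk over an unknown design in $\mathcal P$. The risk therefore passes directly from inconsistency to the parametric rate.

**Theorem 5.2.** Let $\mu$ be the probit link, and let $K\to\infty$ with $\log K=o(p)$. There is a constant $C$ such that:

(i) If $n\ge C\sqrt{p\log K}$, then $\mathcal R(K,n,p)\le C\{K^{-1}+p/(Kn)\}$.

(ii) If $n=o(\sqrt{p\log K})$, then $\mathcal R(K,n,p)\ge K^{-o(1)}$.

**Remark 5.2.** In case (ii), no polynomial rate in the number of tasks is attainable.

## 6 Conclusion

The common parameter of a stream of nonlinear regressions can be learned at the minimax rate from batches of size about $\sqrt p$, and this exponent cannot be improved. Neither the covariate law nor the random-effects law needs to be known.

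Several questions remain. The factor $\log^5(Kn)$ is probably not optimal. For general designs we do not claim polynomial running time, and the unknown-design procedure retains covariates, although it retains no responses. The confidence intervals need a known or very accurately estimated design. Unknown designs that change between tasks are not covered.

## Appendix A. The Polynomial Inverse

Fix $P'\in\mathcal P$, and write $M=M_{P'}$ and $H=H_{P'}$. All constants are uniform in $p$ and $P'$.

Let $\mathcal B$ be the Banach space of maps $F(h)=\sum_{l\ge0}F_lh^{\otimes l}$ from the unit ball of $\mathbb C^p$ to $\mathbb C^p$, with symmetric coefficients and norm
$$\|F\|_{\mathcal B}=\sum_{l\ge0}\|F_l\|_S.$$
Point evaluations are continuous on $\mathcal B$. Constant maps form an isometric copy of $\mathbb C^p$, and $\|AF\|_{\mathcal B}\le\|A\|\|F\|_{\mathcal B}$ for any $p\times p$ matrix $A$. We write $Q(F)$ for the pointwise composition.

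**Lemma A.1.** Let $g$ be a bounded real function and let $j\ge1$. Define
$$T_g(F^1,\dots,F^j)(h)=\mathbb E\Big\{g(X)X\prod_{i=1}^jX^\top F^i(h)\Big\}.$$
Then $T_g$ is a $j$-linear map on $\mathcal B$ with norm at most $\|g\|_\infty(\kappa\sqrt{j+1})^{j+1}$.

*Proof.* Minkowski's inequality in $L^{q/2}$ extends the moment bound in Assumption 4.2 to complex $u$. Applied to the rows of a complex matrix $G$, it also gives $\big\|\|GX\|\big\|_{L^q}\le\kappa\sqrt q\|G\|_F$. Hence, for an independent copy $X'$ of $X$, conditioning on $X'$ gives
$$\|X^\top GX'\|_{L^q}\le\kappa^2q\,\|G\|_F\qquad(q\ge2).\tag{A.1}$$

Let $E_1,\dots,E_j$ be matrices with $p$ rows, and set
$$B=\mathbb E\{g(X)X(X^\top E_1\otimes\dots\otimes X^\top E_j)\},\qquad G_i=E_iE_i^*.$$
Then $BB^*=\mathbb E\{g(X)g(X')XX'^\top\prod_{i=1}^jX^\top G_iX'\}$. By duality, Hölder's inequality and (A.1),
$$\|BB^*\|_F\le\|g\|_\infty^2\sup_{\|G_0\|_F=1}\mathbb E\prod_{i=0}^j|X^\top G_iX'|\le\|g\|_\infty^2\{\kappa^2(j+1)\}^{j+1}\prod_{i=1}^j\|G_i\|_F.$$
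Taking square roots gives $\|B\|_S\le\|g\|_\infty(\kappa\sqrt{j+1})^{j+1}\prod_i\|E_i\|_S$.

Symmetrizing the rows of $B$ multiplies it on the right by an orthogonal projection, which does not increase $\|B\|_S$. Take $E_i=F^i_{l_i}$ and sum over $l_1,\dots,l_j$. ∎

**Lemma A.2.** There are constants $A_1,A_2$ and $c_0\le1$ such that, for $L\ge1$, real $\theta$ with $\|\theta\|\le2R+1$, and $\|F\|_{\mathcal B}\le c_0L^{-1/2}$,
$$\|M_L(\theta)-M(\theta)\|\le e^{-2L},\qquad \|\dot M_L(\theta+F)-H(\theta)\|_{\mathcal B\to\mathcal B}\le C\|F\|_{\mathcal B}+e^{-2L}.$$
Here $\dot M_L$ is the Fréchet derivative on $\mathcal B$. For fixed $L$, the map $M_L$ is bounded and Lipschitz on each ball of fixed radius about zero in $\mathcal B$, uniformly in $p$ and $P'$.

*Proof.* Put $\sigma=\lceil A_1L\rceil$ and $\psi_s=\mu_s-\mu_{s-1}$, with $\mu_0=0$. Bernstein's inequality states that an entire function $\psi$ of exponential type at most $s$, bounded on $\mathbb R$, satisfies $\|\psi'\|_\infty\le s\|\psi\|_\infty$ there. With (4), this gives $\|\psi_s^{(j)}\|_\infty\le Cs^je^{-as}$. Summing over $s>\sigma$ and over $s\le\sigma$, respectively, yields
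$$\|f-\mu\|_\infty+\|f'-\mu'\|_\infty\le Ce^{-a\sigma/2},\qquad \|f^{(j)}\|_\infty\le C^{j+1}\min(j,\sigma)^j\quad(j\ge1).$$

Let $\tilde M(x)=\mathbb E\{Xf(X^\top x)\}$. For $A_1$ large, its value and derivative at $\theta$ are within $e^{-2L}/2$ of $M(\theta)$ and $H(\theta)$. By Lemma A.1, the $j$th term of its Taylor series at any real point is a $j$-linear map on $\mathcal B$ with norm at most
$$b_j=C^{j+1}\min(j,\sigma)^j\,j^{-j/2}.$$
These series converge on all of $\mathcal B$.

Since $\min(j,\sigma)^j\le j^2(j\sigma)^{(j-2)/2}$ for $j\ge2$, we have $b_j\le C^{j+1}\sigma^{(j-2)/2}$ after enlarging $C$. For $c_0$ small, it follows that
$$\|\dot{\tilde M}(\theta+F)-\dot{\tilde M}(\theta)\|_{\mathcal B\to\mathcal B}\le\sum_{j\ge2}jb_j\|F\|_{\mathcal B}^{j-1}\le C\|F\|_{\mathcal B}.$$

Finally, $M_L$ is a Taylor polynomial of $\tilde M$ at zero, and $b_j\le C(C\sigma/\sqrt j)^j$. For $A_2$ large, the omitted tail and its derivative are therefore at most $e^{-2L}/2$ on the ball of radius $2R+2$ in $\mathcal B$. The last assertion follows from the bounds $b_j$. ∎

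**Lemma A.3.** There are constants $A_3,L_*,T_*,c_1$ such that, for $L\ge L_*$, the degree of $Q_L$ is at most $CL^4$. Moreover, if $\theta$ is real, $\|\theta\|\le R$ and $\varepsilon:=\|F-M(\theta)\|_{\mathcal B}\le c_1L^{-1/2}$, then
$$\big\|Q_L(F)-\theta-H(\theta)^{-1}\{F-M(\theta)\}\big\|_{\mathcal B}\le C\varepsilon^2+e^{-L}.\tag{A.2}$$

*Proof.* **Step 1: one stage.** Put $\delta=c_0L^{-1/2}$ and $\gamma=1/(4\lambda^2)$. We show that, for a small constant $c_2\le1/2$ and all large $L$, (A.2) follows from
$$\varepsilon\le c_2\delta,\qquad \|W(F)-\theta\|_{\mathcal B}\le c_2\delta.\tag{A.3}$$
No constant in this step depends on $W$.

By (2) and Lemma A.2, the map $\Xi_F$ is $(1-3\gamma)$-Lipschitz on $\{\|\Delta\|_{\mathcal B}\le\delta/2\}$ for large $L$. Also,
$$\|\Xi_F(0)\|_{\mathcal B}\le C(c_2\delta+e^{-2L})\le\gamma\delta/2.$$
For complex $|z|\le1+\gamma$, the map $z\Xi_F$ is thus a contraction of this ball into itself. Its fixed point $\Delta(z)$ is the uniform limit of Picard iterates, which are polynomials in $z$. Hence $\Delta(z)$ is holomorphic and bounded by $\delta/2$.

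Comparing powers of $z$ in $\Delta(z)=z\Xi_F(\Delta(z))$ shows that its Taylor coefficients are the $\Delta_j(F)$ of Algorithm 1. Cauchy's estimate bounds their norms by $(1+\gamma)^{-j}$. For $A_3$ large, therefore,
$$\|Q_L(F)-\theta-G\|_{\mathcal B}\le e^{-2L},\qquad G:=W(F)+\Delta(1)-\theta.$$

We have $\|G\|_{\mathcal B}\le\delta$ and $M_L(\theta+G)=F$. Integrating the derivative bound of Lemma A.2 gives
$$\|F-M(\theta)-H(\theta)G\|_{\mathcal B}\le C\|G\|_{\mathcal B}^2+2e^{-2L}.$$
For large $L$, this and (2) imply $\|G\|_{\mathcal B}\le2\lambda(\varepsilon+2e^{-2L})$. Substituting back proves (A.2). In particular,
$$\|Q_L(F)-\theta\|_{\mathcal B}\le C_1\varepsilon+e^{-L}.\tag{A.4}$$

The coefficients of $\Xi_m$, as a polynomial in $\Delta$, have degree at most $d_0=CL^2\deg W$ in $m$. Each term of $\Delta_j$ combines one such coefficient with factors $\Delta_i$ whose indices sum to $j-1$. By induction, $\deg\Delta_j\le jd_0$. Consequently
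$$\deg Q_L\le C_2L^3\deg W.\tag{A.5}$$

Now fix $L_*\ge e$ so that, for all $L\ge L_*$, the preceding argument applies and
$$L^{-1}\le c_2\delta/2,\qquad C_2\log^4L\le L,\qquad \lambda e^{-L}\le1/2.$$

**Step 2: the initial stage.** Run the first line of Algorithm 1 with $m=M(\theta)$. By (2), Lemma A.2 and induction,
$$\|x_j-\theta\|\le(1-\lambda^{-2})^jR+\lambda e^{-2L_*}\le R+1.$$
Choose $T_*$ so that $\|x_{T_*}-\theta\|\le e^{-L_*}$. As a function of $m$, $x_{T_*}$ has bounded degree. By the last assertion of Lemma A.2, it has a bounded Lipschitz constant on the unit ball of $\mathcal B$ about $M(\theta)$. After enlarging $C_1\ge1$, (A.4) thus holds for $1\le L<L_*$ and $\varepsilon\le1$.

**Step 3: induction over stages.** Set $c_1=c_0c_2/(2C_1)$. Let $L\ge L_*$, and suppose (A.4) holds at level $\log L$ for $\varepsilon\le c_1(\log L)^{-1/2}$. If $\varepsilon\le c_1L^{-1/2}$, then
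$$\|W(F)-\theta\|_{\mathcal B}\le C_1\varepsilon+L^{-1}\le c_2\delta.$$
So (A.3) holds, and Step 1 gives (A.2) and (A.4) at level $L$. Similarly, (A.5) and $C_2\log^4L\le L$ carry the bound $\deg Q_L\le CL^4$ from level $\log L$ to level $L$ with the same constant. ∎

## Appendix B. Proofs for Section 4

The next lemma combines Hoeffding's (1948) decomposition with the standard proof of Bonami's fourth-moment inequality (O'Donnell, 2014, Chapter 9).

**Lemma B.1.** Let $Z_i$ be i.i.d. with mean $m$ and covariance $\Gamma$. Let $Q$ be a real polynomial map of degree at most $n$, and write $Q(m+h)=\sum_lB_lh^{\otimes l}$. Then $\mathbb EU[Q]=Q(m)$ and
$$\operatorname{Cov}(U[Q])=\sum_{l\ge1}\binom nl^{-1}B_l\Gamma^{\otimes l}B_l^\top.\tag{B.1}$$
If $\|u^\top(Z_1-m)\|_{L^4}\le C\|u\|$ for all $u$, then
$$\|v^\top\{U[Q]-Q(m)\}\|_{L^4}^2\le\sum_{l\ge1}(Cl/n)^l\|B_l^\top v\|^2.\tag{B.2}$$

*Proof.* A symmetric map of $Z_1,\dots,Z_n$ that is affine in each argument has the form (3), and so is determined by its values on the diagonal. With $\xi_i=Z_i-m$, it follows that
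$$U[Q]=\sum_l\binom nl^{-1}\sum_{|S|=l}B_l\bigotimes_{i\in S}\xi_i,$$
since both sides have these properties and agree on the diagonal. Terms with different $S$ are uncorrelated, which gives the mean and (B.1).

For real $b$, centering and the inequality $4|b||x|^3\le2b^2x^2+2x^4$ give
$$\mathbb E(b+u^\top\xi_n)^4\le b^4+8b^2\mathbb E(u^\top\xi_n)^2+3\mathbb E(u^\top\xi_n)^4\le(b^2+C\|u\|^2)^2.$$
Write a multi-affine function as $g=g_0+\sum_jg_j\xi_{n,j}$, where $g_0,g_j$ do not involve $\xi_n$. Conditioning and Minkowski's inequality give $\|g\|_{L^4}^2\le\|g_0\|_{L^4}^2+C\sum_j\|g_j\|_{L^4}^2$. Induction on $n$, followed by $\binom nl^{-1}\le(l/n)^l$, proves (B.2). ∎

**Proof of Theorem 4.1.** Let $m=M_P(\theta)$, $Q=Q_{L,P'}$ and $J=\deg Q\le CL^4$. Lemma B.1 applies with $\Gamma\preceq CI$, because $|u^\top XY|\le|u^\top X|$. Take $c=c_1/2$, and put $\delta_1=cL^{-1/2}$. We apply (A.2) to three choices of $F$.

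First, $F=m$ gives the bias bound.

Second, take the constants $F=m+zu$, with $\|u\|=1$ and $|z|\le\delta_1$. The right side of (A.2) is at most $C/L$, so Cauchy's estimate gives
$$\|B_1-H_{P'}(\theta)^{-1}\|\le CL^{-1/2}.\tag{B.3}$$

Third, take $F(h)=m+rh$ with $r=\delta_1p^{-1/4}$. This is permitted because $\|rI_p\|_S=\delta_1$. The coefficients of degree at least two in (A.2) give $\sum_{l\ge2}r^l\|B_l\|_S\le C/L$. With $x=CL\sqrt p/n$, we obtain
$$\sum_{l=2}^J(Cl/n)^l\|B_l\|_S^2\le\frac C{L^2}\sum_{l=2}^J(lx)^l\le\frac{Cx^2}{L^2}\le\frac{Cp}{n^2}.\tag{B.4}$$
Here $C_0$ is chosen so that $Jx\le1/2$, and hence $(lx)^l\le l^2x^22^{2-l}$.

The fourth-moment bound follows from (B.2)–(B.4). Taking traces in (B.1) and using $\|B_l\|_F^2\le\sqrt p\|B_l\|_S^2$ gives
$$\mathbb E\|U-\mathbb EU\|^2\le Cp/n+Cp^{3/2}/n^2\le Cp/n.\qquad∎$$

We also need a crude bound that holds for every $P'\in\mathcal P$, under the same conditions on $n$ and $L$. For the third choice of $F$, we always have $\|F-M_{P'}(\theta)\|_{\mathcal B}\le C$. The polynomial
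$$z\mapsto Q\big(M_{P'}(\theta)+z\{F-M_{P'}(\theta)\}\big)$$
has degree at most $J$. By (A.2), it is bounded in $\mathcal B$ by $C$ on a disc of radius $L^{-1/2}/C$. Cauchy's estimates give $\|Q(F)\|_{\mathcal B}\le C(J+1)(C\sqrt L)^J\le e^{CL^5}$. Summing as in (B.4), now including $l=0,1$, yields
$$\mathbb E\|U\|^2\le p\,e^{CL^5}.\tag{B.5}$$

**Proof of Theorem 4.2.** We first control the design estimate. Index the functions $x\mapsto u^\top x\,\mu(x^\top\theta)$ by $\|u\|\le1$ and $\|\theta\|\le R$. Their subexponential norms are bounded. Since $\mu$ is bounded and Lipschitz, their increments have subexponential norm at most $C(\|u-u'\|+\|\theta-\theta'\|)$.

The index set has $2^{-j}$-nets of log-cardinality at most $Cp(j+1)$. Apply Bernstein's inequality for sums to the links between consecutive nets, with tail exponent $C(j+1)(p+y)$, and sum over $j$. With probability at least $1-e^{-y}$,
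$$\operatorname{dist}(P_N,P)\le C\Big\{\sqrt{\frac{p+y}N}+\frac{p+y}N\Big\}.$$

The functions $M_{P'}$ lie in a separable space of continuous functions. Thus $\hat P$ can be chosen measurably from a countable dense subset of $\mathcal P$. It satisfies $\operatorname{dist}(\hat P,P)\le2\operatorname{dist}(P_N,P)+1/N$. Since $N=pe^L$, enlarging $L_0$ gives, for $L\ge L_0$,
$$\mathbb E\operatorname{dist}(\hat P,P)^2\le Ce^{-L},\qquad \Pr\{\operatorname{dist}(\hat P,P)>\delta_1\}\le\exp(-cpe^L/L).\tag{B.6}$$

(i) Condition on all retained covariates. The $U_k$ are then independent. Let $b_k$ be the conditional bias of $U_k$ for $\theta_k$, and let $w_k$ be its conditional total variance. At batch $k$ we have $N\ge kn/6$ and $L\le\log(Kn)$.

Suppose $L\ge L_0$. Outside the exceptional event in (B.6), Theorem 4.1 applies. By (B.5), the contribution of that event to $\mathbb E\|b_k\|^2+\mathbb Ew_k$ is at most
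$$Cp\exp(CL^5-cpe^L/L)\le Ce^{-L}.$$
Therefore
$$\mathbb E\|b_k\|^2\le Cp/(kn),\qquad \mathbb Ew_k\le Cp/n.$$
These bounds also hold when $L<L_0$, since then $w_k=0$, $\|b_k\|\le R$ and $kn\le Cp$. Minkowski's inequality now bounds the risk in (i) by
$$\frac{Cp}{Kn}+\Big(\frac CK\sum_{k=1}^K\sqrt{\frac p{kn}}\Big)^2\le\frac{Cp}{Kn}.$$

(ii) Apply (i) conditionally on the tasks, and use $\mathbb E\|K^{-1}\sum_k\eta_k\|^2=\tau^2/K$.

(iii) Let $\theta_k\in\{\tau e_1,-\tau e_1\}$. Give the positive sign probability $1/2$ under one hypothesis and $1/2+1/(4\sqrt K)$ under the other. The two laws of $(\theta_1,\dots,\theta_K)$ have chi-square divergence at most $e^{1/4}-1$, and their means differ by $\tau/(2\sqrt K)$. Le Cam's two-point bound gives risk at least $c\tau^2/K$.

A nonnegative function $g$ on $\mathbb R$ satisfies $(g')^2\le2\|g''\|_\infty g$. Hence $\sqrt\mu$ and $\sqrt{1-\mu}$ are Lipschitz. The squared Hellinger distance between single observations under $\theta$ and $\theta'$ is thus at most $C\|\theta-\theta'\|^2$. Take identical tasks with parameter in $\{\pm c/\sqrt{Kn}\}^p$. For small $c$, this cube lies in the ball of radius $R$, and adjacent vertices give data laws at squared Hellinger distance at most $1/2$. Assouad's lemma (Tsybakov, 2009, Chapter 2) gives risk at least $cp/(Kn)$. ∎

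**Proof of Theorem 4.3.** Constants may now depend on $c'$ and $C'$. Write
$$v^\top(U_k-\theta_0)=v^\top\eta_k+b_k+\zeta_k,$$
where $b_k$ is the bias given $\mathcal D_k$ and $\mathbb E(\zeta_k\mid\mathcal D_k)=0$. Theorem 4.1 gives $|b_k|=o\{(Kn)^{-1/2}\}$ uniformly, and $\|\zeta_k\|_{L^4}^2\le C(1/n+p/n^2)$. The first term of (B.1), with (2) and (B.3), gives $\mathbb E\zeta_k^2\ge c/n$.

Put $\sigma^2=\operatorname{Var}(v^\top U_k)$ and $\tau_v^2=\operatorname{Var}(v^\top\theta_k)$. Then $\sigma^2\ge c(\tau_v^2+1/n)$, and
$$\frac{\mathbb E|v^\top(U_k-\mathbb EU_k)|^4}{K\sigma^4}\le\frac{C(1+p/n)^2}K\to0.$$
Lyapunov's theorem gives the normal limit for the centered average, and Chebyshev's inequality gives $\hat\sigma/\sigma\to1$ in probability. The bias is negligible because $\sqrt K|\mathbb Eb_k|/\sigma\to0$. Finally, $1/n+p/n^2\to0$ implies $|\sigma-\tau_v|\to0$. ∎

**Proof of Proposition 4.4.** Every step of Algorithm 1 commutes with orthogonal transformations. Hence $Q_L(x)=q(x^\top x)x$ for a scalar polynomial $q$ of degree at most $J=\lceil CL^4\rceil$. Likewise, $m=M_P(\theta)$ is parallel to $\theta$.

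Take a unit vector $u\perp\theta$ and $|z|=c_1L^{-1/2}$. By (A.4),
$$|z\,q(\|m\|^2+z^2)|=|u^\top Q_L(m+zu)|\le C|z|.$$
The $l$th Taylor coefficient of $q$ at $\|m\|^2$ is therefore at most $C(CL)^l$ in absolute value.

Let $\bar Z$ be the mean of the $Z_i$ over half the batch. From the rest, form $2J$ blocks of size $\lfloor n/(4J)\rfloor$. The inner products of paired block means are $J$ i.i.d. variables with mean $\|m\|^2$ and variance $\omega\le C(J/n+pJ^2/n^2)$. Let $\hat q$ be the statistic (3) for $q$, computed from these variables.

For large $C_0$, the hypotheses make $L^2\omega$ both smaller than any given constant and at most $Cp/n$. Thus (B.1) gives $\operatorname{Var}(\hat q)\le CL^2\omega$. By independence, $\hat q\bar Z$ has mean $Q_L(m)$ and total variance at most $Cp/n$. Computing it requires only the block means and the elementary symmetric polynomials of $J$ numbers. This takes $O(np+J^2)=O(np)$ operations. ∎

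## Appendix C. Proofs for Section 5

The lower bounds trade the intercept against the length of a randomly oriented slope. Let $Z\sim\mathbf N(0,1)$ and $d=p-1$. Choose $t_0\in(0,R/2]$ such that
$$\pi:=\mu(t_0)\ne\{\mu(-\infty)+\mu(\infty)\}/2.$$
For $r\ge0$, let $t(r)$ be the unique solution of $\mathbb E\mu\{t(r)+rZ\}=\pi$. It is continuous, with $t(0)=t_0$. Fix $r_0>0$ such that $t(r)^2+r^2\le R^2$ on $[0,r_0]$.

Expand in orthonormal Hermite polynomials $h_j$:
$$f_r(z):=\frac{\mu\{t(r)+rz\}-\pi}{\sqrt{\pi(1-\pi)}}=\sum_{j\ge1}a_j(r)h_j(z).$$
A variable in $[0,1]$ with mean $\pi$ has variance at most $\pi(1-\pi)$, so $\sum_{j\ge1}a_j(r)^2\le1$. Put $a_0=1$. For a multi-index $\mathbf j=(j_1,\dots,j_n)$, write $a_{\mathbf j}=\prod_ia_{j_i}$ and $|\mathbf j|=\sum_ij_i$.

**Lemma C.1.** Let $1\le D\le n$ be an integer. Let $\nu=\nu_+-\nu_-$ be a difference of probability measures on $[0,r_0]$ such that $\int a_{\mathbf j}\,d\nu=0$ whenever $|\mathbf j|\le D$. If
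$$6K^2\Big(\frac{en}{\sqrt{Dd}}\Big)^De^{n^2/d}\le1,\tag{C.1}$$
then $\mathcal R(K,n,p)\ge(\int t\,d\nu)^2/16$.

*Proof.* Draw $r\sim\nu_\pm$ and, independently, $u$ uniformly from the unit sphere of $\mathbb R^d$. Take $(t(r),ru)$ as the task parameter. The two common parameters are at distance $|\int t\,d\nu|$.

Use as reference law $Y\sim\mathrm{Bernoulli}(\pi)$ independent of $V$. Given $(r,u)$, one observation has likelihood ratio
$$1+\frac{Y-\pi}{\sqrt{\pi(1-\pi)}}f_r(u^\top V).$$
By Mehler's formula, the inner product of two such ratios is $\sum_{j\ge0}a_j(r)a_j(r')\rho^j$, where $\rho=u^\top u'$.

Let $\Lambda_\pm$ be the mixture likelihood ratios of a whole batch, and take $u,u'$ independent and uniform. Then
$$\|\Lambda_+-\Lambda_-\|_{L^2}^2=\sum_{|\mathbf j|>D}\mathbb E\rho^{|\mathbf j|}\Big(\int a_{\mathbf j}\,d\nu\Big)^2\le4\sup_r\mathbb E\sum_{|\mathbf j|>D}|\rho|^{|\mathbf j|}a_{\mathbf j}(r)^2.$$
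With $y=\max(|\rho|,D/n)\le1$, the last sum is at most
$$(|\rho|/y)^D(1+y)^n\le(en|\rho|/D)^De^{n|\rho|}.$$

The even moments of $\rho$ are at most those of $\mathbf N(0,1/d)$. Hence $\mathbb E\rho^{2D}\le(D/d)^D$ and $\mathbb Ee^{2n|\rho|}\le2e^{2n^2/d}$. Cauchy–Schwarz and (C.1) now give $\|\Lambda_+-\Lambda_-\|_{L^2}\le1/K$. The two laws of the entire stream are thus at total variation distance at most $1/2$, and Le Cam's two-point bound applies. ∎

**Proof of Theorem 5.1.** Observations can be discarded, so we may assume $n=\lfloor p^{1/2-\epsilon}\rfloor$. Fix an integer $D>2A/\epsilon$. For large $p$, we have $D\le n$ and (C.1) holds.

Let $\varphi$ be the standard normal density. The integral $\int\mu(x)r^{-1}\varphi\{(x-t)/r\}\,dx$ is real analytic in $(t,r)$ for $r>0$, and has a positive derivative in $t$. By the implicit function theorem, $t(r)$ is real analytic on $(0,\infty)$. Inserting $h_j\{(x-t)/r\}$ into the integral shows the same for every $a_j(r)$.

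Each $a_j$ is bounded by one. In contrast, $t(r)$ is unbounded. Otherwise, letting $r\to\infty$ in its defining equation would give $\pi=\{\mu(-\infty)+\mu(\infty)\}/2$. By analytic continuation, the restriction of $t$ to $(0,r_0]$ is therefore not in the span of $\{a_{\mathbf j}:|\mathbf j|\le D\}$.

This span is finite dimensional, contains the constants, and does not depend on $p$ or on $n\ge D$. Point evaluations span the dual of any finite-dimensional function space. So there is a finitely supported signed measure $\nu$, independent of $p,n,K$, that annihilates the span and has $\int t\,d\nu\ne0$. Its positive and negative parts have equal mass. Normalize them and apply Lemma C.1. ∎

**Proof of Theorem 5.2.** Write $\Phi$ for the standard normal distribution function.

(i) Split $\theta=(t,\theta')$ and $m=M_P(\theta)=(m_1,m')$ into intercept and slope parts. Put $b=t/\sqrt{1+\|\theta'\|^2}$. Gaussian integration gives
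$$m_1=\Phi(b),\qquad m'=\frac{\varphi(b)\,\theta'}{\sqrt{1+\|\theta'\|^2}}.$$
With $s=\|m'\|^2$, it follows that $\theta=(g_1(m_1,s),\,g_2(m_1,s)m')$, where
$$g_2=\{\varphi(b)^2-s\}^{-1/2},\qquad g_1=b\,\varphi(b)\,g_2,\qquad b=\Phi^{-1}(m_1).$$
The pair $(m_1,s)$ ranges over a compact set $E\subset\mathbb R^2$ independent of $p$, and $g_1,g_2$ are analytic near $E$.

The Bernstein–Walsh–Siciak theorem states that a function holomorphic near a polynomially convex compact set is approximated uniformly on that set by polynomials, with error exponentially small in the degree (Siciak, 1981). A compact subset of $\mathbb R^2$ has arbitrarily small polynomially convex compact neighborhoods in $\mathbb C^2$. Hence there are real polynomials $q_1,q_2$ of degree at most $C\log K$ that approximate $g_1,g_2$ within $1/K$ on a fixed complex neighborhood of $E$. Set
$$Q(x)=\big(q_1(x_1,x'^\top x'),\ q_2(x_1,x'^\top x')\,x'\big).$$
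Then $U[Q]$ has bias at most $C/K$.

To bound its variance, put $x=m+h$. Each $q_i$ becomes a sum of terms $h_1^{j_1}(m'^\top h')^{j_2}(h'^\top h')^{j}$. By Cauchy's estimates, their coefficients are at most $C^{1+j_1+j_2+j}$ in absolute value.

The symmetric tensor of $(h'^\top h')^j$ is $\mathbb EV^{\otimes2j}/(2j-1)!!$. Its squared Frobenius norm is
$$\frac{\mathbb E\|V\|^{2j}}{(2j-1)!!}\le\frac{(p+2j)^j}{j!}.$$
For $l\ge\max(1,2j)$, this is at most $e^l(1+p/l)^{l/2}$. Frobenius norms are submultiplicative under symmetrized products. Thus the degree-$l$ part of either $q_i$ has squared norm at most $\omega_l=C^{l+1}(1+p/l)^{l/2}$, with $\omega_0=C$. The coefficients of $Q(m+h)$ consequently satisfy
$$\|B_l\|_F^2\le C\omega_l+Cp\,\omega_{l-1}.$$

If the constant in the condition on $n$ is large enough, then for all $1\le l\le\deg Q$,
$$(Cl/n)^l\omega_l\le C\big\{C\sqrt{l(p+l)}/n\big\}^l\le C2^{-l}.$$
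It follows also that $(Cl/n)^lp\,\omega_{l-1}\le Cl2^{-l}p/n$. By (B.1), $U[Q]$ has total variance at most $C(1+p/n)$. Averaging over the $K$ batches proves (i).

(ii) Since $\log K=o(\sqrt{p\log K})$, we may increase $n$ and assume $n\ge\log K$. Put $w=r/\sqrt{1+r^2}$, and let $w_0$ be its value at $r_0$. For the probit link, $t=t_0(1-w^2)^{-1/2}$ and
$$\Phi(t+rZ)=\Pr\{wZ+\sqrt{1-w^2}\,Z'\ge-t_0\mid Z\},$$
where $Z'$ is an independent standard normal. Mehler's formula shows that $a_j$ is a constant multiple of $w^j$. So $a_{\mathbf j}$ is a constant multiple of $w^{|\mathbf j|}$.

Fix $\epsilon\in(0,1/2)$, and let $D$ be the smallest odd integer exceeding $\epsilon\log K$. In the variable $w$, take
$$\nu=2^{-D}\sum_{i=0}^{D+1}(-1)^i\binom{D+1}i\delta_{iw_0/(D+1)}.$$
This is a difference of probability measures, and it annihilates all polynomials of degree at most $D$.

The Taylor coefficients of $(1-w^2)^{-1/2}$ are nonnegative, and the coefficient of $w^{D+1}$ is at least $1/(D+2)$. The mean value theorem for finite differences gives
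$$\int t\,d\nu\ge t_0\,2^{-D}\Big(\frac{w_0}{D+1}\Big)^{D+1}\frac{(D+1)!}{D+2}\ge e^{-CD}.$$

Finally, $n/\sqrt{Dd}\to0$ and $n^2/d=o(\log K)$, so (C.1) eventually holds. Lemma C.1 gives $\mathcal R(K,n,p)\ge cK^{-C\epsilon}$. Since $\epsilon$ is arbitrary, (ii) follows. ∎
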